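\documentclass[10pt]{article}
\usepackage[a4paper,centering,scale=0.75]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\LOCG}{LOCG}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\arccosh}{arccosh}
\newcommand{\HH}{\mathrm H}
\newcommand{\TT}{\mathrm T}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathcal K}
\newcommand{\St}{\mathcal S}
\newcommand{\E}{\mathsf E}
\allowdisplaybreaks

\title{Typical Convergence Behavior of Extended Locally Optimal Conjugate
Gradient Method for Computing Eigenvalues of Hermitian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
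The published estimates for the extended locally optimal conjugate gradient
eigensolver concern the worst case, and they give iteration counts proportional
to the condition number $\kappa$. This paper determines how a typical run
converges. The unpreconditioned single-vector method with one historical term is
shown to preserve a measure exactly, for every Krylov degree $m_e$. This measure
defines a probability distribution on the runs started from two vectors. Under
it, the mean number of iterations per factor $e$ in the error is at most about
$\sqrt{\kappa/(8m_e)}+\bar\kappa/(4m_e)$, where $\bar\kappa$ is an averaged
condition number, and both constants are sharp. For large matrices nearly all
runs have nearly the same rate, which solves the Chebyshev extremal problem with
its constraints replaced by a logarithmic barrier. For Lebesgue almost every
pair of initial vectors in the local region, the convergence is not superlinear
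and no eigencomponent of the normalized error dies out.
\end{abstract}

\smallskip
{\bf Keywords.} Extreme eigenvalue, convergence rate, LOBPCG, invariant measure,
average case

\smallskip
{\bf AMS subject classifications.} 65F15, 37N30

\section{Introduction}\label{sec:intro}
The smallest eigenvalue of a Hermitian matrix $A$ is the minimum of the Rayleigh
quotient $\rho(x)=x^{\HH}Ax/x^{\HH}x$, so it can be computed by gradient-type
methods. Extended \emph{steepest descent} (SD) minimizes $\rho$ over a Krylov
subspace of degree $m_e$ generated by the current approximation. Appending one
historical term gives
\begin{equation}\label{eq:iteration}
 x_{k+1}=\arg\min\bigl\{\rho(x):0\ne x\in\spn(x_k,Ax_k,\dots,A^{m_e}x_k,x_{k-1})\bigr\}.
\end{equation}
For $m_e=1$ this is the single-vector, unpreconditioned form of Knyazev's LOBPCG
\cite{knyazev2001}. In the notation of Shen and Liang \cite{shenL2025},
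\eqref{eq:iteration} is $\LOCG(1,m_e,1)$ and SD is $\LOCG(1,m_e,0)$.

Two lines of earlier work are relevant. The first bounds the worst case. Let
$\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues and
$\kappa=(\lambda_n-\lambda_1)/(\lambda_2-\lambda_1)$. The rate of SD is given in
\cite{samokish1958,golubY2002}. Ovtchinnikov \cite{ovtchinnikov2008} for $m_e=1$,
and Benner and Liang \cite{bennerL2022} for all $m_e$, bounded the rate of
\eqref{eq:iteration} by comparison with SD. Shen and Liang \cite{shenL2025} state
a smaller factor, and report that the rates observed in random trials can be
much better still. For fixed $m_e$ all these bounds amount to order $\kappa$
iterations per digit. Wu, Xue and Stathopoulos \cite{wuXS2019} showed that a close
variant is nearly optimal in the span of its own search directions, assuming that
its convergence is exactly linear.

The second line treats a gradient method on a quadratic function as a dynamical
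system. Akaike \cite{akaike1959} and Forsythe \cite{forsythe1968} showed that the
normalized errors of SD collapse onto a few eigenspaces. Colbrook, Stepaniants and
Townsend \cite{colbrookST2026} recently settled when they must approach a
two-cycle. Pronzato, Wynn and Zhigljavsky \cite{pronzatoWZ2000,pronzatoWZ2006}
developed the use of renormalized iterations to study rates. Crowder and Wolfe
\cite{crowderW1972} and Powell \cite{powell1976} studied conjugate gradients with an
arbitrary first direction, which either terminate or converge only linearly.
There are also average-case analyses of methods whose iterates are described by
orthogonal or prescribed polynomials \cite{deiftT2019,pedregosaS2020}, but no such
description is available for \eqref{eq:iteration}.

In this paper we ask: \emph{what is the rate of a typical run of
$\LOCG(1,m_e,1)$, and how does it depend on $m_e$ and on the spectrum?}
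A distribution of initial vectors is distorted by the iteration, so an answer
requires a distribution that the iteration reproduces. The identities of
\cite{shenL2025} suggest where to look. The coefficient of $x_{k-1}$ there is
essentially the ratio of two successive decreases of $\rho$, and such ratios
telescope. We show that the Jacobian of the iteration telescopes too, up to a
convergent product of cosines. This gives an invariant measure for the nonlinear
iteration itself. From it we obtain a formula for the mean rate and a sharp bound
with square-root dependence on $\kappa$. We know of no earlier invariant measure
for \eqref{eq:iteration}, and of no published square-root estimate for general
$m_e$.

Our results concern \emph{warm starts}, in which $x_{-1}$ is an initial vector
like $x_0$. They are average-case or almost-everywhere statements, and they do not
improve the worst case. The customary choice $x_{-1}=0$ lies in a null set and is
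not covered.

Several classical ideas are borrowed. The invariance proof is modeled on the
cross-section argument for billiards; compare the three-term recurrences of Moser
and Veselov \cite{moserV1991}. Iterations are counted as in Kac's recurrence
formula \cite{kac1947}. The estimates adapt the equipartition identity and the
comparison of ensembles from statistical mechanics.

Section~\ref{sec:prelim} describes the states of the iteration.
Section~\ref{sec:main} presents the invariant measure and its consequences.
Section~\ref{sec:examples} works out two families of spectra, and
Section~\ref{sec:conclusion} lists what remains open. A probabilistic lemma and
the longer proofs are in the appendices.

\section{Preliminary}\label{sec:prelim}
Let $\F=\mathbb R$ and $\beta=1$, or $\F=\mathbb C$ and $\beta=2$. Write
$m=m_e\ge1$. We assume that $A=A^{\HH}\in\F^{n\times n}$ has at least $m+3$
distinct eigenvalues and that $\lambda_1$ is simple. Orthonormal eigenvectors are
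denoted by $u_1,\dots,u_n$. Shifting $A$ or scaling it by a positive number does
not change the iterates, so we normalize
\[
 \lambda_1=0,\qquad \lambda_n=1,\qquad\text{and put}\qquad
 N=n-m-2,\qquad \kappa=\frac1{\lambda_2},\qquad
 \bar\kappa=\frac1N\sum_{i=2}^n\frac1{\lambda_i}.
\]
Thus $\rho_k=\rho(x_k)$ is the eigenvalue error. Let $r(x)=Ax-\rho(x)x$ and
$\K_j(x)=\spn(x,\dots,A^jx)$. Let $G_j(x)$ be the Gram determinant of
$x,\dots,A^jx$, and $\Pi_x$ the orthogonal projector onto $\K_m(x)^\perp$.
Constants in $O(\rho)$ and $O(\epsilon)$ depend only on $A$ and $m$. The symbol
$\Gamma_m$ denotes constants that depend only on $m$.

\begin{algorithm}[ht]
\caption{$\LOCG(1,m,1)$ with a warm start}
\begin{algorithmic}[1]
\State Choose $x_{-1},x_0\in\F^n$ with $\rho(x_0)<\lambda_2$;
\For{$k=0,1,\dots$}
\State Let $(\rho_{k+1},x_{k+1})$ be the smallest Ritz pair of $A$ on
$\K_m(x_k)+\spn(x_{k-1})$.
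\EndFor
\end{algorithmic}
\end{algorithm}

Table~\ref{tab:results} compares the existing estimates with ours. None of the
former is used in our proofs.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
$\LOCG$ & existing results (worst case) & this work (typical warm start)\\
\hline
$(1,m,0)$ & $\frac{\kappa}{4m^2}$ \cite{samokish1958,golubY2002} & ---\\
$(1,m,1)$ & $\frac{\kappa}{8m^2}$ \cite{ovtchinnikov2008,bennerL2022},\quad
$\frac{\kappa}{(6+4\sqrt2)m^2}$ \cite{shenL2025}
& $\sqrt{\frac{\kappa}{8m}}+\frac{\bar\kappa}{4m}$, Theorem~\ref{thm:bound}\\
$(1,m,1)$, $n$ large & --- & exact value $\frac1{2\theta_*}$,
Theorem~\ref{thm:large}\\
\hline
\end{tabular}
\caption{Iterations per factor $e$ in the error; lower-order terms are dropped.}
\label{tab:results}
\end{table}

By interlacing, at most one Ritz value on any subspace lies below $\lambda_2$. We
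use this repeatedly. For a unit vector $x_k$, the distances from $\rho_k$ to the
two Ritz values on $\K_1(x_k)$ have product $\|r(x_k)\|^2$, so
\begin{equation}\label{eq:decrease}
 \rho_k-\rho_{k+1}\ge\|r(x_k)\|^2\ge\rho_k(\lambda_2-\rho_k).
\end{equation}

For $0<\mu<\lambda_2$, consider the relation
\begin{equation}\label{eq:galerkin}
 x^{\HH}A^j(A-\mu I)y=0,\qquad j=0,\dots,m.
\end{equation}
Successive iterates $x=x_k$, $y=x_{k-1}$, $k\ge1$, satisfy it with $\mu=\rho_k$.
Its key feature is that it is \emph{symmetric in $x$ and $y$}. It says that
$x^{\HH}p(A)y=p(\mu)x^{\HH}y$ whenever $\deg p\le m+1$. Since $\mu$ is not an
eigenvalue, $x^{\HH}y\ne0$ forces the minimal polynomials of $x$ and $y$ to have
degree at least $m+2$.

A \emph{state} is a pair $(x,y)$, each vector taken up to scaling, such that
$0<\rho:=\rho(x)<\lambda_2$, $x^{\HH}y\ne0$, and \eqref{eq:galerkin} holds with
$\mu=\rho$. Let $\St$ be the set of states. With the normalization
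$\|x\|=x^{\HH}y=1$, the vector $y$ ranges over an affine space $\mathcal Y_x$
parallel to $\K_{m+1}(x)^\perp$, of dimension $N$ over $\F$. The vector $y-x$ is
orthogonal to $x$ and $r(x)$, and it is nonzero because $y\perp Ar(x)$. It is
therefore the second Ritz vector on $\spn(x,y)$, and
\begin{equation}\label{eq:q}
 q:=y^{\HH}(A-\rho I)y=(\rho(y)-\rho)\|y\|^2\ge(\lambda_2-\rho)\|y-x\|^2>0.
\end{equation}
One iteration is the map $T(x,y)=(x_+,x)$, where $(\rho_+,x_+)$ is the smallest
Ritz pair on $\K_m(x)+\spn(y)$. The next lemma shows that $y$ and $x_+$ lie on one
rational curve. Put
\[
 \mathcal B=\{(x,z):0<\rho(x)<\lambda_2,\ z\perp\K_m(x),\ x^{\HH}A^{m+1}z\ne0\}.
\]
For such $x$, let $(\vartheta_j,v_j)$, $j=0,\dots,m$, be the Ritz pairs on
$\K_m(x)$ in increasing order, with $\|v_j\|=1$, and let
$\chi(\mu)=\prod_j(\mu-\vartheta_j)$. Then
$\vartheta_0<\rho<\lambda_2\le\vartheta_1$.

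\begin{lemma}\label{lem:curve}
\begin{enumerate}
\item Let $(x,z)\in\mathcal B$ and $\chi(\mu)\ne0$. The only $y\in z+\K_m(x)$
satisfying the equations \eqref{eq:galerkin} is
\begin{equation}\label{eq:curve}
 y_\mu=z+\sum_{j=0}^m\frac{v_j^{\HH}Az}{\mu-\vartheta_j}v_j,
 \qquad\text{and}\qquad \chi(\mu)\,x^{\HH}y_\mu=x^{\HH}A^{m+1}z.
\end{equation}
\item The map $(x,z)\mapsto(x,y_\rho)$ identifies $\mathcal B$, modulo scalings of
$x$ and $z$, with $\St$. Moreover $\rho_+<\vartheta_0$ and $x_+=y_{\rho_+}$.
\item Up to null sets, $T$ is a bijection from $\St$ onto
$\{(x,y)\in\St:\rho(y)<\lambda_2\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The equations say that $v_j^{\HH}(A-\mu I)y=0$ for all $j$, which gives $y_\mu$.
Since $\chi(A)x\perp\K_m(x)$, we have
$\chi(\mu)x^{\HH}y_\mu=x^{\HH}\chi(A)y_\mu=x^{\HH}\chi(A)z=x^{\HH}A^{m+1}z$.
This proves item 1. It also shows that $(x,y)\mapsto(x,\Pi_xy)$ inverts the map in
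item 2. By \eqref{eq:curve}, $y_\mu$ has a pole at $\vartheta_0$, so
$v_0^{\HH}Az\ne0$. Hence $v_0$ is not a Ritz vector on the search subspace
$\K_m(x)+\spn(z)$. Thus $\rho_+<\vartheta_0$, and item 1 gives $x_+=y_{\rho_+}$ up
to scaling.

As $\vartheta_0>0$, we have $u_1\notin\K_m(x)$. So for each $x$ at most one line
$\spn(z)$ gives $\rho_+=0$, and these states form a null set. For all other states,
$(x_+,x)$ is a state. Conversely, let $(x',x)$ be a state with $\rho(x)<\lambda_2$.
By \eqref{eq:galerkin}, $x'$ is a Ritz vector on $\K_m(x)+\spn(x')$, necessarily the
smallest. If $x'\notin\K_m(x)$, then $\rho(x')<\vartheta_0$, and
$(x,\Pi_xx')\in\mathcal B$ represents the unique preimage. If $x'\in\K_m(x)$, then
$x'$ is a smooth function of $x$, and such states have codimension $\beta N>0$.
\end{proof}

A warm start $(x_0,x_{-1})$ produces the same iterates as the state represented by
$(x_0,\Pi_{x_0}x_{-1})$. By Fubini's theorem, whatever holds for almost every state
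holds for Lebesgue almost every warm start.

\section{Main results}\label{sec:main}
We derive the invariant measure here. The estimate \eqref{eq:Jbound} and the other
theorems are proved in Appendix~\ref{sec:proofs}.

\subsection{One iteration: an invariant measure}\label{sec:invariant}
With $dx$ the uniform measure on lines and $dy$ the Lebesgue measure on
$\mathcal Y_x$, define on $\St$
\begin{equation}\label{eq:nu}
 d\nu=q^{-\beta N}\,G_{m+1}(x)^{-\beta/2}\,dx\,dy .
\end{equation}
The Gram factor is the Jacobian of the equations defining $\mathcal Y_x$. So $\nu$
weights all pairs compatible with the Rayleigh--Ritz conditions equally, apart from
a power of the last decrease $q$.

First we work with unnormalized vectors. Fix $\mu$ and let $\Psi(x,y)\in\F^{m+1}$
collect the left sides of \eqref{eq:galerkin}. On $\{\Psi=0,\ x^{\HH}y\ne0\}$ it is
a submersion. Let $\sigma_\mu$ be the surface measure there divided by the Jacobian
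of $\Psi$. Exchanging $x$ and $y$ conjugates $\Psi$, so it preserves
$|x^{\HH}y|^{-\beta}\sigma_\mu$. For $y=z+\sum c_jv_j$, the map
$(c_j)\mapsto\Psi$ is affine, with determinant of modulus
$G_m(x)^{1/2}|\chi(\mu)|$. Hence by \eqref{eq:curve}, in the coordinates $(x,z)$,
\begin{equation}\label{eq:omega}
 |x^{\HH}y|^{-\beta}d\sigma_\mu
 =G_m(x)^{-\beta/2}\,|x^{\HH}A^{m+1}z|^{-\beta}\,dx\,dz=:d\omega ,
\end{equation}
where $dx$ and $dz$ are now Lebesgue measures on $\F^n$ and $\K_m(x)^\perp$.
\emph{The right side does not depend on $\mu$.} Thus each exchange map
$S_\mu(x,z)=(y_\mu,\Pi_{y_\mu}x)$ preserves the same measure $\omega$ on
$\mathcal B$, wherever it is defined.

By Lemma~\ref{lem:curve}, $T$ lifts to $\widehat T(w)=S_{\rho_+(w)}(w)$, where
$w=(x,z)$. Near a point with $u=0$ and $\rho_+(w)>0$, consider
\[
 (u,w)\longmapsto\bigl(\mu-\rho(y_\mu),\,S_\mu(w)\bigr),\qquad \mu=\rho_+(w)+u .
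\]
This is a shear, followed by $(\mu,w)\mapsto(\mu,S_\mu(w))$, followed by another
shear. So it preserves $du\,d\omega$. Its first component vanishes identically at
$u=0$. The $u$-derivative of that component equals $1$ there, because $y_\mu$ stays
in the search subspace, on which $\rho$ is stationary at $x_+$. The differential is
therefore block triangular, and $\widehat T$ preserves $\omega$.

Next we remove the scalings. Put $y=y_\rho$ and
$Q=\|x\|^2\,y^{\HH}(A-\rho I)y/|x^{\HH}y|$. Write
$z=\zeta\,\chi(A)x/\|\chi(A)x\|+z'$ with $z'\perp\K_{m+1}(x)$. Since
$G_{m+1}=G_m\|\chi(A)x\|^2$,
\[
 d\omega=G_{m+1}(x)^{-\beta/2}|\zeta|^{-\beta}\,dx\,d\zeta\,dz' .
\]
The normalization $x^{\HH}y=1$ fixes $\zeta$, and then $y-z'$ depends only on $x$.
Under $(x,z)\mapsto(ax,bz)$, $\omega$ scales by $|ab|^{\beta N}$ and $Q$ by $|ab|$.
So, up to a constant, $Q^{-\beta N}\omega$ is the product of $\nu$ with the Haar
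measure $|ab|^{-\beta}da\,db$. The map $\widehat T$ commutes with these scalings up
to exchanging $a$ and $b$. Hence the Jacobian of $T$ with respect to $\nu$ is
$J^{\beta N}$, where $J=Q/(Q\circ\widehat T)$.

To evaluate $J$, let $\delta=\rho-\rho_+$. We have
$y-x_+\in\K_m(x)\perp(A-\rho I)y$ and $r(x_+)\perp y$. Therefore
\begin{equation}\label{eq:energy}
 y^{\HH}(A-\rho I)y=-\delta\,x_+^{\HH}y,
 \qquad\text{while}\qquad
 Q\circ\widehat T=\delta\,\frac{\|x_+\|^2\|x\|^2}{|x^{\HH}x_+|}.
\end{equation}
This gives
\begin{equation}\label{eq:J}
 J=\frac{\cos\angle(y,x_+)\,\cos\angle(x,x_+)}{\cos\angle(y,x)}>0 ,
\end{equation}
and the calculation in Appendix~\ref{sec:proofs} shows that
\begin{equation}\label{eq:Jbound}
 1-\frac{(m+1)\delta}{\lambda_2-\rho}\le J\le1 .
\end{equation}
The decreases $\delta$ along an orbit sum to $\rho$, so the product of the
Jacobians converges. We have reached the following theorem.

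\begin{theorem}\label{thm:invariant}
For measurable $E\subset\St$, $\nu(TE)=\int_EJ^{\beta N}d\nu$. The function
$\Theta=\prod_{k\ge0}(J\circ T^k)^{\beta N}$ is positive almost everywhere and
satisfies
\[
 1-\frac{\beta N(m+1)\rho}{\lambda_2-\rho}\le\Theta\le1 .
\]
The measure $\nu_*=\Theta\nu$ is invariant: $\nu_*(TE)=\nu_*(E)$.
\end{theorem}

The theorem involves no linearization and holds in the whole region
$\rho<\lambda_2$.

\subsection{Many iterations: the mean rate}\label{sec:mean}
A \emph{run} is an orbit of $T$, continued backward as far as it stays in $\St$.
For $0<\epsilon<\lambda_2$ let
\[
 \Sigma_\epsilon=\{(x,y)\in\St:\rho(x)\le\epsilon<\rho(y)\}.
\]
Discard the orbits through the null sets of Lemma~\ref{lem:curve}. Then by
\eqref{eq:decrease} every run meets $\Sigma_\epsilon$ exactly once. Let
$K(\epsilon,\epsilon')$ be the number of its states with
$\epsilon'<\rho\le\epsilon$. This is the number of iterations spent in passing from
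accuracy $\epsilon$ to accuracy $\epsilon'$.

For a unit vector $x$, the shares of the eigencomponents in the error are
$t_i=\lambda_i|u_i^{\HH}x|^2/\rho(x)$, $i=2,\dots,n$. They sum to one. For any
positive weights $t$, put $|t|=\sum t_i$ and
\[
 M(t)=\Bigl[\sum_it_i\lambda_i^{j+l}\Bigr]_{j,l=0}^m,\qquad
 c=c(t)=\frac1{|t|}\min_{\deg p\le m,\ p(0)=1}\sum_it_i\,p(\lambda_i)^2 .
\]
Here $c$ is the reduction factor of one SD step on the quadratic model. Taking
$p=1-\lambda$ shows
\begin{equation}\label{eq:gamma}
 \gamma:=1-c\ge|t|^{-1}\sum_i t_i\lambda_i\ge1/\kappa .
\end{equation}
Let $t$ be distributed on the simplex $|t|=1$ with density proportional to
\begin{equation}\label{eq:pi}
 \Bigl(\frac{c}{1-c}\Bigr)^{\beta N/2}\det M(t)^{-\beta/2}\prod_it_i^{\beta/2-1},
\end{equation}
and let $B\sim\mathrm{Beta}(\beta N/2,\beta N/2)$ be independent of $t$. Write $\E$
for the expectation over $(t,B)$, and define
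\begin{equation}\label{eq:ell}
 \ell=\log\Bigl(1+\frac{1-c}{cB}\Bigr),\qquad \Lambda=\E\ell .
\end{equation}
We shall see that $\ell$ has the limiting distribution of
$\log(\rho_{k-1}/\rho_k)$ under $\nu_*$.

\begin{theorem}\label{thm:mean}
We have $0<\Lambda<\infty$. The restriction of $\nu_*$ to $\Sigma_\epsilon$ is
finite, and the probability distribution $\mathbb P$ that it induces on runs does
not depend on $\epsilon$. With $\mathbb E$ the expectation under $\mathbb P$, for all
sufficiently small $\epsilon$ and all $0<\epsilon'<\epsilon$,
\[
 \mathbb E\,K(\epsilon,\epsilon')=\frac1\Lambda\log\frac{\epsilon}{\epsilon'}+O(\epsilon).
\]
\end{theorem}

The first factor in \eqref{eq:pi} strongly favors the error directions on which SD
is slowest. Even so, the mean rate is accelerated.

\begin{theorem}\label{thm:bound}
For every $m\ge1$ and every $A$ as in Section~\ref{sec:prelim},
\begin{equation}\label{eq:bound}
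 \frac1\Lambda\le\sqrt{\Bigl(1+\frac2N\Bigr)\frac{\kappa}{8m}}
 +\frac{\bar\kappa}{4m}+\frac12 .
\end{equation}
\end{theorem}

The count is of order $\sqrt\kappa$ whenever $\bar\kappa$ is at most of that order.
For the two-dimensional Laplacian, $\bar\kappa$ is only of order $\log\kappa$.
Example~\ref{eg:outlier} shows that neither $8m$ nor $4m$ can be increased.

\subsection{Almost every start: no superlinear convergence}\label{sec:ae}
Since $\nu_*$ has a positive density, it also yields statements that do not refer
to $\mathbb P$.

\begin{theorem}\label{thm:ae}
For Lebesgue almost every $(x_{-1},x_0)$ with $\rho_0<\lambda_2$, the iteration does
not terminate, and the shares $t_{k,i}$ of $x_k$ and the errors $\rho_k$ satisfy
\[
 \limsup_{k\to\infty}\rho_k^{1/k}>0,\qquad
 \limsup_{k\to\infty}\ \min_{2\le i\le n}t_{k,i}>0 .
\]
\end{theorem}

The first assertion is an almost-everywhere analogue of Powell's theorem
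\cite{powell1976}, for the eigenvalue problem and all Krylov degrees. It agrees with
the experience reported in \cite{knyazev2017,wuXS2019}. The second contrasts with SD
on a quadratic, whose limiting directions involve at most $2m$ eigenspaces
\cite{forsythe1968}. Thus \emph{one historical term prevents the collapse of the
error onto a few eigenvectors}.

\subsection{Large matrices: a single rate}\label{sec:large}
Among real polynomials of degree at most $m$ with $P(0)\ge1$ and $|P(\lambda_i)|<1$
for $i\ge2$, let $P_*$ solve the strictly concave problem
\begin{equation}\label{eq:barrier}
 \max_P\quad 2\arccosh P(0)+\frac1{n-1}\sum_{i=2}^n\log\bigl(1-P(\lambda_i)^2\bigr),
\end{equation}
and put $\theta_*=\arccosh P_*(0)$. Let $\varsigma>0$ be the largest number such
that some $m+2$ of $\lambda_2,\dots,\lambda_n$ are pairwise at least $\varsigma$
apart, and put
\[
 L=\log\frac{n\kappa}{\varsigma},\qquad
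 \tau=L\sqrt{\frac{\sqrt\kappa+\bar\kappa}{N}} .
\]

\begin{theorem}\label{thm:large}
We have $\E|\ell-2\theta_*|\le\Gamma_m(\tau+\tau^2)\Lambda$. Consequently
$|2\theta_*/\Lambda-1|\le\Gamma_m(\tau+\tau^2)$, and for every sufficiently small
$\epsilon$,
\[
 \limsup_{\epsilon'\to0}\ \mathbb E\,
 \Bigl|\frac{2\theta_*K(\epsilon,\epsilon')}{\log(\epsilon/\epsilon')}-1\Bigr|
 \le\Gamma_m(\tau+\tau^2).
\]
\end{theorem}

So for small $\tau$, at each sufficiently small tolerance, nearly all runs need
about $\log(\epsilon/\epsilon')/(2\theta_*)$ iterations. The estimate is two-sided,
and $\theta_*$ is found from a convex program in $m+1$ unknowns.

Without its second term, \eqref{eq:barrier} is the Chebyshev problem on the spectrum.
For $m=1$ the constraints at $\lambda_2$ and $\lambda_n$ give
\[
 e^{-2\theta_*}>\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^2,
\]
wherever the other eigenvalues lie. Thus for small $\tau$, \emph{a typical run of
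$\LOCG(1,1,1)$ does not deflate even a single outlying eigenvalue}, unlike the
Lanczos method.

\section{Examples}\label{sec:examples}
The experiments in \cite{shenL2025} raise the question of when a larger $m_e$ repays
its cost. We answer it for typical runs on two families of spectra modeled on those
experiments. In both, $m$ is fixed, $n\to\infty$ and $\tau\to0$, so
$\Lambda\sim2\theta_*$. The claims are proved in Appendix~\ref{sec:proofs}.

\begin{example}[Laplacian]\label{eg:laplacian}
Let $A$ be the normalized five-point Dirichlet Laplacian on a square grid with $n$
points. Then $\kappa\asymp n$ and $\bar\kappa\asymp\log n$. There is an absolute
constant $c_0>0$ such that
\begin{equation}\label{eq:laplacian}
 c_0m-o(1)\le\sqrt\kappa\,\theta_*\le2m+o(1).
\end{equation}
A typical run needs order $\sqrt\kappa/m$ iterations per digit, whereas the existing
bounds give order $\kappa/m^2$. The number of matrix-vector products has the same
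order for every $m$.
\end{example}

\begin{example}[Outliers below a cluster]\label{eg:outlier}
Fix $0<a<1$ and let $\kappa=\sqrt n$. Let $\lambda_2=1/\kappa$ have multiplicity
$j=o(n)$, and let the larger eigenvalues be equally spaced in $[a,1]$. Then
\begin{equation}\label{eq:outlier}
 2m-o(1)\le\kappa\theta_*^2+\bar\kappa\theta_*\le\frac{2m}a+o(1).
\end{equation}
For $j=1$, $\bar\kappa$ is bounded and
$1/\Lambda\ge(1-o(1))\sqrt{a\kappa/(8m)}$. For $j=\lfloor n\kappa^{-1/4}\rfloor$, we
have $\bar\kappa\sim\kappa^{3/4}$ and $1/\Lambda\ge(1-o(1))a\bar\kappa/(4m)$. Letting
$a\to1$ shows that both constants in \eqref{eq:bound} are sharp. For $j=1$ the
iteration count falls only like $1/\sqrt m$, so \emph{a large Krylov degree increases
the total number of matrix-vector products}.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}
The symmetry of the relation \eqref{eq:galerkin} makes $\LOCG(1,m_e,1)$ a
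measure-preserving map. This turns the study of whole runs into integration against
the density \eqref{eq:pi}, and for large matrices into the extremal problem
\eqref{eq:barrier}.

Three questions remain open. First, we make no claim of ergodicity, so other
distributions of initial vectors may have other mean rates. Second, the start
$x_{-1}=0$ is not reached by our argument. Third, the exact invariance uses a single
vector, a single historical term and no preconditioner. We do not know which of
these restrictions can be removed.

\appendix
\section{A small ball estimate}\label{sec:smallball}
\begin{lemma}\label{lem:smallball}
Let $g_i$ be finitely many independent Gamma variables with shape $\beta/2$ and mean
$1$. Let $a_i\in\mathbb R^d$ satisfy $\sum\|a_i\|\le1$. Then for $0<r\le1/2$,
\[
 \Pr\Bigl(\bigl\|\textstyle\sum(g_i-1)a_i\bigr\|\le r\Bigr)
 \ge\exp\bigl(-C\log^2(1/r)\bigr),
\]
where $C$ depends only on $d$.
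\end{lemma}
\begin{proof}
It suffices to prove this with $Cr$ in place of $r$ on the left. Put
$R=2\sqrt{8d}+1$ and $\alpha=1/(4R^2)$. For an index set $\mathcal I$ let
$\Omega=r^2I+\sum_{i\in\mathcal I}a_ia_i^{\TT}$. Starting from all indices, remove
one at a time any index with $a_i^{\TT}\Omega^{-1}a_i>\alpha$, updating $\Omega$.
Each removal multiplies $\det\Omega$ by at most $1-\alpha$, and
$r^{2d}\le\det\Omega\le2^d$. So at most $C\log(1/r)$ indices are removed. With
probability at least $\exp(-C\log^2(1/r))$ they all have $|g_i-1|\le r$, and then
their contribution has norm at most $r$.

The remaining variables are independent of the removed ones. For them put
$b_i=\Omega^{-1/2}a_i$, so that $\|b_i\|^2\le\alpha$ and
$\sum b_ib_i^{\TT}=I-r^2\Omega^{-1}$. Let
\[
 S(g)=\sum(g_i-1)b_i,\qquad D(g)=I+\sum(g_i-1)b_ib_i^{\TT}.
\]
The second moments of $\|S\|$ and $\|D-I\|_{\mathrm F}$ are at most $2d$ and
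$2d\alpha$. So with probability at least $1/2$ we have $\|S\|\le\sqrt{8d}$ and
$\|D-I\|\le1/2$. In that event $h_0=-D^{-1}S$ has norm at most $R-1$.

For $\|h\|\le R$ put $g_i^h=g_i(1+b_i^{\TT}h)$, noting that $|b_i^{\TT}h|\le1/2$.
Then $S(g^h)=S(g)+D(g)h-r^2\Omega^{-1}h$. In the event above, $\|h-h_0\|\le r$
implies
\[
 \|\Omega^{1/2}S(g^h)\|\le(R+3)r .
\]
By Fubini's theorem, for some fixed $h$ this inequality has probability at least
$\frac12(r/R)^d$. The density of the law of $g^h$ relative to that of $g$ has second
moment $\prod_i(1-(b_i^{\TT}h)^2)^{-\beta/2}\le e^{2R^2}$. By the Cauchy--Schwarz
inequality, $\|\Omega^{1/2}S(g)\|\le(R+3)r$ has probability at least
$\frac14e^{-2R^2}(r/R)^{2d}$.
\end{proof}

\section{Proofs}\label{sec:proofs}
\begin{proof}[Proof of \eqref{eq:Jbound}]
Scale $z$ so that $\|x_+\|=1$. Put $b=|v_0^{\HH}x_+|^2$ and
$D=(\vartheta_0-\rho_+)/(\rho-\vartheta_0)$. By \eqref{eq:curve},
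\[
 x_+^{\HH}y=\|z\|^2+\sum_{j=0}^m|v_j^{\HH}x_+|^2
 \frac{\vartheta_j-\rho_+}{\vartheta_j-\rho}=-Db+R,
 \qquad 0\le R\le\frac{\lambda_2-\rho_+}{\lambda_2-\rho}(1-b).
\]
This number is negative by \eqref{eq:q} and \eqref{eq:energy}. Also
$|x^{\HH}x_+|/|x^{\HH}y|=|\chi(\rho)/\chi(\rho_+)|$. Hence
\[
 J=\Bigl(b-\frac RD\Bigr)\prod_{j=1}^m\frac{\vartheta_j-\rho}{\vartheta_j-\rho_+}.
\]
Expanding $v_0$ in the Ritz vectors of the search subspace gives
$\vartheta_0\ge b\rho_++(1-b)\lambda_2$. Therefore
$1-b\le(\vartheta_0-\rho_+)/(\lambda_2-\rho_+)$ and
$R/D\le(\rho-\vartheta_0)/(\lambda_2-\rho)$. So each of the $m+1$ factors of $J$
lies in $(0,1]$ and is at least $1-\delta/(\lambda_2-\rho)$.
\end{proof}

Let $V_{\mathcal I}$ be the Vandermonde determinant of
$(\lambda_i)_{i\in\mathcal I}$. Let $\mathcal I_0$ index $m+2$ positive eigenvalues
that are pairwise at least $\varsigma$ apart. The Cauchy--Binet formula and the
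inequality of the means give
\begin{equation}\label{eq:detM}
 \det M(t)=\sum_{|\mathcal I|=m+1}V_{\mathcal I}^2\prod_{i\in\mathcal I}t_i
 \ge\varsigma^{m(m+1)}\prod_{i\in\mathcal I_0}t_i^{(m+1)/(m+2)} .
\end{equation}
Let $M'$ be the trailing $m\times m$ block of $M$. On the simplex,
$c=\det M/\det M'\ge\det M$. Since $(m+1)/(m+2)<1$, the density \eqref{eq:pi} is
integrable, also after multiplication by $\log(1/c)$. Hence $0<\Lambda<\infty$.

\begin{lemma}\label{lem:normal}
There are a constant $Z>0$ and a function $B:\St\to(0,1]$ such that, for
sufficiently small $\rho$, the following hold.
\begin{enumerate}
\item The image of $\nu_*$ under $(\rho,t,B)$ is $Z(1+O(\rho))$ times the product of
$d\rho/\rho$ and the law of $(t,B)$ in Section~\ref{sec:mean}.
\item The true decrement $\hat\ell=\log(\rho(y)/\rho(x))$ satisfies
$\hat\ell\le\ell+O(\rho)$. Moreover $\hat\ell-\ell\to0$ as $\rho\to0$, uniformly on
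sets where $\ell$ is bounded.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $F=A-\rho I$, $C=[x,Fx,\dots,F^{m+1}x]$ and $H=C^{\HH}F^{-1}C$. Let $H'$ be $H$
without its first row and column. Then $\mathcal Y_x=\{y:C^{\HH}y=e_1\}$ and
$\det C^{\HH}C=G_{m+1}(x)$. Let $U$ be an orthonormal basis matrix of
$\ker C^{\HH}$. Its columns are orthogonal to $x$ and $r(x)$, so $U^{\HH}FU$ is
positive definite by interlacing. Jacobi's identity for complementary minors gives
\[
 G_{m+1}(x)\det(U^{\HH}FU)=\det F\,\det H .
\]
The minimum of $q$ on $\mathcal Y_x$ is $q_0=(H^{-1})_{11}=\det H'/\det H$. In
suitable affine coordinates $w\in\F^N$ on $\mathcal Y_x$, we have $q=q_0+\|w\|^2$ and
\[
 d\nu=|\det F\det H|^{-\beta/2}\,(q_0+\|w\|^2)^{-\beta N}\,dx\,dw .
\]
Put $B=q_0/q$. Polar coordinates show that, given $x$, $B$ has the stated Beta law,
and that $\mathcal Y_x$ has mass proportional to
$|\det F\det H|^{-\beta/2}q_0^{-\beta N/2}$.

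Write $\xi_i=|u_i^{\HH}x|^2$, so $\xi_1=1+O(\rho)$ and $\xi_i=\rho t_i/\lambda_i$ for
$i\ge2$. By the Cauchy--Binet formula, with $\mathcal I\subset\{1,\dots,n\}$,
\[
 \det H=\sum_{|\mathcal I|=m+2}V_{\mathcal I}^2\prod_{i\in\mathcal I}
 \frac{\xi_i}{\lambda_i-\rho},\qquad
 \det H'=\sum_{|\mathcal I|=m+1}V_{\mathcal I}^2\prod_{i\in\mathcal I}
 (\lambda_i-\rho)\xi_i .
\]
In the first sum, the terms with $1\in\mathcal I$ contribute
$-(1+O(\rho))\rho^m\det M$, and the others $O(\rho^{m+2}\det M)$. In the second, they
contribute $-(1+O(\rho))\rho^{m+1}\det M'$ and $(1+O(\rho))\rho^{m+1}\det M$. By
\eqref{eq:gamma}, uniformly in $t$,
\[
 |\det H|=(1+O(\rho))\rho^m\det M,\qquad q_0=(1+O(\rho))\,\rho\,\frac{1-c}c .
\]
Also $|\det F|$ is proportional to $(1+O(\rho))\rho$. Under $dx$ the vector $(\xi_i)$
is Dirichlet with parameters $\beta/2$, so $(\rho,t)$ has density proportional to
$(1+O(\rho))\rho^{\beta(n-1)/2-1}\prod t_i^{\beta/2-1}$. Since $N+m+1=n-1$, the
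powers of $\rho$ combine to $\rho^{-1}$. As $\Theta=1+O(\rho)$, item 1 follows.

Finally, $e^{\hat\ell}-1=q/(\rho\|y\|^2)$ and $q=(1+O(\rho))\rho(e^\ell-1)$. By
\eqref{eq:q}, $1\le\|y\|^2\le1+q/(\lambda_2-\rho)$. This proves item 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
The sets $T^k\Sigma_\epsilon$, $k\in\mathbb Z$, taken where defined, partition $\St$
up to a null set. By invariance, for $f\ge0$,
\begin{equation}\label{eq:kac}
 \int_{\St}f\,d\nu_*=\int_{\Sigma_\epsilon}\sum_kf(T^ks)\,d\nu_*(s).
\end{equation}
Take for $f$ the indicator of those states of $\Sigma_{\epsilon'}$ that lie on a
given set of runs. This shows that the induced measure on runs does not depend on
$\epsilon$.

With $u=\log(\epsilon/\rho)$ we have $\Sigma_\epsilon=\{0\le u<\hat\ell\}$. By
Lemma~\ref{lem:normal}, this set is contained in $\{0\le u<\ell+O(\epsilon)\}$, and
for each fixed $j$ it contains $\{0\le u<\ell-o(1),\ \ell\le j\}$. Hence, for every
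bounded function $f\ge0$ of $(t,B)$,
\begin{equation}\label{eq:crossing}
 \lim_{\epsilon\to0}\int_{\Sigma_\epsilon}f\,d\nu_*=Z\,\E[\ell f].
\end{equation}
In particular $\nu_*(\Sigma_\epsilon)=Z\Lambda$. Let $\sum'$ denote the sum over the
states of a run with $\epsilon'<\rho\le\epsilon$. Then \eqref{eq:kac} and
Lemma~\ref{lem:normal} give, for $f\ge0$,
\begin{equation}\label{eq:sum}
 \mathbb E\sum\nolimits'f(t,B)
 =\Bigl(\log\frac\epsilon{\epsilon'}+O(\epsilon)\Bigr)\frac{\E f}\Lambda .
\end{equation}
Take $f=1$.
\end{proof}

The remaining proofs use two observations. First, $dt/\prod t_i$ on the simplex is
Lebesgue measure in the coordinates $\log(t_i/t_n)$. It is therefore invariant under
multiplying the $t_i$ by fixed positive numbers and renormalizing. Relative to it,
\eqref{eq:pi} has density proportional to $\Phi^{\beta/2}$, where
\[
 \Phi(t)=\Bigl(\frac{c}{\gamma\,|t|}\Bigr)^N\frac{\prod_it_i}{\det M(t)}
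\]
is homogeneous of degree zero.

Second, let $|t|=1$ and let $p$ attain the minimum defining $c$. Then
$\sum t_ip(\lambda_i)f(\lambda_i)=cf(0)$ whenever $\deg f\le m$. So $p$ is the $m$th
orthogonal polynomial for the weights $\lambda_it_i$. Its $m$ zeros lie in
$[\lambda_2,1]$, whence $-p'(0)\ge m$. With $f=(1-p)/\lambda$ we have
$(1-p^2)/\lambda=2pf+\lambda f^2$, so
\begin{equation}\label{eq:XY}
 X:=\sum_it_i\frac{1-p(\lambda_i)^2}{\lambda_i}
 =2c|p'(0)|+\sum_it_i\lambda_if(\lambda_i)^2\ge2mc,
 \qquad Y:=\sum_i\frac{t_i}{\lambda_i}\le\kappa .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Replace $t_i$ by $e^{h/\lambda_i}t_i$, and let a dot denote $d/dh$ at $h=0$. On the
simplex, the derivative of $|t|$ is $Y$. By the minimality of $p$,
\[
 \dot c=\sum_i\frac{t_ip(\lambda_i)^2}{\lambda_i}-cY=\gamma Y-X,
 \qquad 0\preceq\dot M\preceq\kappa M .
\]
It follows that
\[
 \frac{\dot\Phi}{\Phi}\le N\Bigl(\frac{\dot c}{c\gamma}-Y\Bigr)+N\bar\kappa
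 =N\Bigl(\frac{\gamma^2Y-X}{c\gamma}+\bar\kappa\Bigr).
\]
The integral of $c\,\Phi^{\beta/2}$ against $dt/\prod t_i$ does not depend on $h$. We
may differentiate under it, because $|\dot c|\le\kappa c$ and \eqref{eq:gamma} make
the logarithmic derivative of the integrand bounded. This gives
\[
 0=\E\Bigl[\dot c+\frac\beta2\,c\,\frac{\dot\Phi}\Phi\Bigr]
 \le\E\Bigl[\gamma Y+\frac{\beta N}2\Bigl(\gamma Y-\frac X\gamma+\bar\kappa\Bigr)\Bigr].
\]
Put $\kappa'=(1+2/N)\kappa$ and $u=1/\E\gamma$. By \eqref{eq:XY} and Jensen's
inequality,
\[
 2m(u-1)\le2m\,\E\frac c\gamma\le\E\frac X\gamma\le\frac{\kappa'}u+\bar\kappa .
\]
Solving this quadratic inequality gives
$u\le\sqrt{\kappa'/(2m)}+\bar\kappa/(2m)+1$. Finally, $\ell$ is convex in $B$ and
$\E B=1/2$, so
\[
 \Lambda\ge\E\log\frac{1+\gamma}{1-\gamma}\ge\frac2u . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ae}]
Terminating orbits form a null set, by Lemma~\ref{lem:curve} and
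Theorem~\ref{thm:invariant}. Let $\mathcal E$ be the set of runs on which
$\rho_k^{1/k}\to0$ or $\min_it_{k,i}\to0$. Let
$\mathcal G_j=\{\ell\le j,\ \min_it_i\ge1/j\}$. Fix a large $u_0$. Let $\phi(U)$ be
the fraction of $u\in[u_0,U]$ for which the run meets $\Sigma_{e^{-u}}$ outside
$\mathcal G_j$. By \eqref{eq:crossing},
\[
 \lim_{U\to\infty}\mathbb E\,\phi(U)=\Lambda^{-1}\E[\ell\,1_{\mathcal G_j^c}].
\]
On a run in $\mathcal E$, only $o(U)$ of the states involved lie in $\mathcal G_j$.
Indeed, in the first case there are only $o(U)$ states in all, and in the second only
finitely many lie in $\mathcal G_j$. Each of them accounts for an interval of $u$ of
length at most $\hat\ell\le j+1$. Thus $\phi(U)\to1$ on $\mathcal E$. By Fatou's
lemma, $\mathbb P(\mathcal E)\le\Lambda^{-1}\E[\ell\,1_{\mathcal G_j^c}]$, which tends
to $0$ as $j\to\infty$. By \eqref{eq:kac}, the states on these runs form a null set.
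\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
\emph{Step 1: the extremal weights.}
The feasible set of \eqref{eq:barrier} is convex and bounded, and it contains
$1-\lambda$. The objective tends to $-\infty$ as any $|P(\lambda_i)|\to1$, and
$\arccosh$ has infinite slope at $1$. So the maximizer exists and is an interior
point. Put
\[
 t_{*i}=\frac1{(n-1)(1-P_*(\lambda_i)^2)}\ge\frac1n .
\]
Stationarity says that $\sum t_{*i}P_*(\lambda_i)f(\lambda_i)=f(0)/\sinh\theta_*$
whenever $\deg f\le m$. Hence $P_*/\cosh\theta_*$ attains the minimum defining
$c_*=c(t_*)$. Taking $f=P_*$ gives
\begin{equation}\label{eq:star}
 |t_*|=1+\coth\theta_*,\qquad \gamma_*:=1-c_*=\tanh\theta_*,\qquad
 \frac{c_*}{\gamma_*|t_*|}=e^{-2\theta_*}.
\end{equation}
In particular $|t_*|\le2\kappa$ by \eqref{eq:gamma}.

\emph{Step 2: change of measure.}
Let $g_2,\dots,g_n$ be as in Lemma~\ref{lem:smallball}, with average $\bar g$, and
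write $\mathbf E$ for the expectation over them. Put $t_i=t_{*i}g_i$. The direction of
$t$ has density proportional to $\prod(t_i/\bar g)^{\beta/2}$ relative to
$dt/\prod t_i$. Comparing with $\Phi^{\beta/2}$, for every scale-invariant $f\ge0$,
\begin{equation}\label{eq:tilt}
 \E f=\frac{\mathbf E[fR^{\beta N/2}W]}{\mathbf E[R^{\beta N/2}W]},\qquad
 R=e^{2\theta_*}\frac{c\,\bar g}{\gamma|t|},\qquad
 W=\Bigl(\frac{\bar g^{\,m+1}\det M(t_*)}{\det M(t)}\Bigr)^{\beta/2}.
\end{equation}

\emph{Step 3: the numerator.}
Define $\theta$ by $\gamma=\tanh\theta$. We have
$\bar g=\sum t_i(1-P_*(\lambda_i)^2)\le|t|(1-c\cosh^2\theta_*)$, and therefore
\begin{equation}\label{eq:R}
 R\le e^{2\theta_*}\frac c\gamma(1-c\cosh^2\theta_*)
 =1-\frac{(1-e^{-2(\theta-\theta_*)})^2}{1-e^{-4\theta}}
 \le\exp\Bigl(-\frac{(\theta-\theta_*)^2}\theta\Bigr).
\end{equation}
The last step uses $|1-e^{-v}|\ge1-e^{-|v|}$ together with
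$(1-e^{-\sqrt{ab}})^2\ge(1-e^{-a})(1-e^{-b})$ for $a=4\theta$ and
$b=(\theta-\theta_*)^2/\theta$. The latter inequality holds because
$v\mapsto\log(1-\exp(-e^v))$ is concave.

The variable $W$ depends only on the direction of $g$, which is independent of
$\bar g$. By Jensen's inequality, $\mathbf E\,\bar g^{-\beta(m+1)/2}\ge1$. Hence
\[
 \mathbf EW\le\det M(t_*)^{\beta/2}\,\mathbf E\bigl[\det M(t)^{-\beta/2}\bigr]
 \le e^{\Gamma_mL},
\]
where we used $\det M(t_*)\le(2\kappa)^{m+1}$, \eqref{eq:detM} and $t_i\ge g_i/n$.

\emph{Step 4: the denominator.}
Let $b_i=M(t_*)^{-1/2}(1,\lambda_i,\dots,\lambda_i^m)^{\TT}$. The matrices
$a_i=t_{*i}b_ib_i^{\TT}/(m+1)$ have Frobenius norms summing to $1$. Put
$\eta=1/(100n\kappa)$. By Lemma~\ref{lem:smallball}, with probability at least
$e^{-\Gamma_mL^2}$,
\[
 (1-\eta)M(t_*)\preceq M(t)\preceq(1+\eta)M(t_*).
\]
In this event $|t|$ and $c|t|$ differ from their values at $t_*$ by relative amounts
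at most $\eta$. Their difference $\gamma|t|$ does so by at most $2\kappa\eta$, and
$|\bar g-1|\le2\eta|t_*|\le4\kappa\eta$. By \eqref{eq:star},
$R\ge1-8\kappa\eta\ge1-1/(2n)$, and $W\ge2^{-m-1}$. So the denominator in
\eqref{eq:tilt} is at least $e^{-\Gamma_mL^2}$.

\emph{Step 5: one iteration.}
Steps 2--4 give
$\E\exp\bigl(\frac{\beta N}2(\theta-\theta_*)^2/\theta\bigr)\le e^{\Gamma_mL^2}$. By
Jensen's inequality,
\[
 \E\bigl(\sqrt\theta-\sqrt{\theta_*}\bigr)^2
 \le\E\frac{(\theta-\theta_*)^2}\theta\le\frac{\Gamma_mL^2}N .
\]
Next, $\ell=\psi(-\log2B)$ for $\psi(v)=\log(1+(e^{2\theta}-1)e^v)$. Since
$\psi(0)=2\theta$ and $\psi'=1-e^{-\psi}\le\sqrt\psi$, we have
$|\sqrt\ell-\sqrt{2\theta}|\le\frac12|\log2B|$. The digamma formulas for the mean and
variance of $\log B$ bound $\E\log^2(2B)$ by an absolute constant times $1/N$. Thus
$D=|\sqrt\ell-\sqrt{2\theta_*}|$ satisfies $\E D^2\le\Gamma_mL^2/N$. By
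\eqref{eq:bound}, $1/\Lambda\le\sqrt\kappa+\bar\kappa$, so
$\E D^2\le\Gamma_m\tau^2\Lambda$. Now $|\ell-2\theta_*|\le2\sqrt\ell\,D+D^2$, and the
Cauchy--Schwarz inequality gives the first assertion.

\emph{Step 6: whole runs.}
Fix a small $\epsilon$ and let $U=\log(\epsilon/\epsilon')\to\infty$. By
\eqref{eq:kac}, Lemma~\ref{lem:normal} and dominated convergence,
$\mathbb E\sum'|\hat\ell-\ell|=o(U)$. With \eqref{eq:sum} this gives
$\mathbb E\sum'\hat\ell=U+o(U)$. On every run the sum $\sum'\hat\ell$ telescopes and
is at most $\log(1/\epsilon')=U+\log(1/\epsilon)$. These two facts imply
$\mathbb E|\sum'\hat\ell-U|=o(U)$. Therefore, by \eqref{eq:sum},
\[
 \mathbb E\,|2\theta_*K-U|\le\mathbb E\sum\nolimits'|\ell-2\theta_*|+o(U)
 =U\,\frac{\E|\ell-2\theta_*|}\Lambda+o(U). \qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:laplacian} and \eqref{eq:outlier}]
Use \eqref{eq:XY} with $t=t_*/|t_*|$ and $p=P_*/\cosh\theta_*$. Since
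$1-\gamma_*^2-p^2=(1-P_*^2)/\cosh^2\theta_*$, \eqref{eq:star} gives
\begin{equation}\label{eq:balance}
 2c_*|p'(0)|\le X=\gamma_*^2Y+\frac N{n-1}c_*\gamma_*\bar\kappa
 \le\kappa\gamma_*^2+\bar\kappa\gamma_* .
\end{equation}

In Example~\ref{eg:laplacian}, the eigenvalues are comparable to $(i^2+j^2-2)/n$ for
$1\le i,j\le\sqrt n$, and they become dense in $[0,1]$. The fraction of them in
$(0,u]$ is at most $C_1u$. For fixed $u\le1$ and large $n$, it is at least $u/C_1$.
Here and below the $C_l$ are absolute constants. By density and Markov's inequality,
$|P_*|\le1+o(1)$ and $|P_*'|\le2m^2+o(1)$ on $[0,1]$. So
$\cosh\theta_*-1\le(2m^2+o(1))/\kappa$, which is the upper bound.

For the lower bound, test \eqref{eq:barrier} with the Fej\'er polynomial $P$ of degree
$m$, defined by
\[
 \frac1{P(\sin^2\phi)}=\frac{(m+1)^2\sin^2\phi}{\sin^2(m+1)\phi}
 =1+\sin^2\phi\sum_{j=1}^m\csc^2\Bigl(\phi+\frac{j\pi}{m+1}\Bigr).
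\]
One of the angles in the sum is within $\pi/(m+1)$ of a multiple of $\pi$. Hence
$0\le P(\lambda)\le(1+m^2\lambda/\pi^2)^{-1}$ on $[0,1]$, and
$-\log(1-P^2)\le\log(1+\pi^4m^{-4}\lambda^{-2})$. So the optimal value is at least
$-C_2/m^2$. On the other hand, $P_*\ge p\ge1/2$ on $[0,1/(2|p'(0)|)]$, and
$|p'(0)|\le2m^2+o(1)$. So for large $n$ the optimal value is at most
$2\theta_*-1/(C_3|p'(0)|)$. As $\theta_*\to0$, we get $|p'(0)|\ge m^2/C_4$. Since
$\bar\kappa\theta_*\to0$, \eqref{eq:balance} completes the proof of
\eqref{eq:laplacian}.

In Example~\ref{eg:outlier}, $\bar\kappa=o(\kappa)$, so \eqref{eq:balance} forces
$\kappa\gamma_*\to\infty$. The weights $\lambda_it_{*i}$ thus put total mass at most
$|t_*|/\kappa=o(1)$ at $\lambda_2$. They put at least $a/n$ on each eigenvalue in
$[a,1]$. The smallest zero of $p$ is therefore
\[
 \min_{\deg\varphi<m}\frac{\sum\lambda_i^2t_{*i}\varphi(\lambda_i)^2}
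 {\sum\lambda_it_{*i}\varphi(\lambda_i)^2}\ge a-o(1),
\]
because $\varphi(\lambda_2)^2$ is bounded by a constant times the average of
$\varphi^2$ over the cluster. Hence $m\le|p'(0)|\le m/a+o(1)$, and
$P_*(\lambda_2)<1$ gives $\theta_*\to0$. By \eqref{eq:gamma},
$\sum t_i\lambda_i\le\gamma_*\to0$. The polynomial $f$ in \eqref{eq:XY} is bounded on
$[0,1]$, so $X=2|p'(0)|+o(1)$. Also $Y=(1-o(1))\kappa$. The equality in
\eqref{eq:balance} now reads
$\kappa\theta_*^2+\bar\kappa\theta_*=2|p'(0)|+o(1)$, which gives \eqref{eq:outlier}.
\end{proof}
\end{document}
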